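\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nn}{\mathsf{N}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\title{Optimal dimensionality reduction for shadow estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

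\begin{document}
\maketitle

\begin{abstract}
Chen, Li, and Liu showed that classical shadows in dimension $d$ with error $\eps$ reduce to classical shadows in dimension $k$ with error about $\eps k/d$, provided $k\gtrsim\sqrt d/\eps$. We determine how far this tradeoff can be improved. Suppose each copy of the state must pass separately through a channel with $k$-dimensional output, with no side channel or shared entanglement, after which the outputs may be measured jointly. We prove that the sample complexity of classical shadows for $m$ observables of norm at most one is then
\[
\Theta\Bigl(\frac{d^2L}{k^2\eps^2}+\Bigl(\frac{d^2L}{k\eps^2}\Bigr)^{2/3}\Bigr),\qquad L=\min\{\log(2m),d^2\},
\]
for all $2\le k\le d$, all $m$, and all $\eps$ below an absolute constant. When $\log(2m)\le k^2$, this matches the complexity of the $k$-dimensional problem with error $\eps k/d$. Thus the linear tradeoff is optimal, and it needs no lower bound on $k$ in terms of $d$ and $\eps$. In contrast, we show that reductions of the original form, which use one channel and one reduced observable, require $k\gtrsim\min\{d,\sqrt d/\eps\}$. The main tool is a Fisher information bound for joint measurements on the outputs of different, arbitrary channels.
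\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

A classical shadow~\cite{HKP20} is a measurement record from which one can predict properties of a quantum state that are named only after the experiment. The learner measures $n$ copies of an unknown state $\rho\in\C^{d\times d}$. It then receives observables $O_1,\dots,O_m$, and must estimate every $\tr(O_i\rho)$ to within $\eps$. Throughout, an \emph{observable} is a Hermitian matrix of operator norm at most one, and $L=\min\{\log(2m),d^2\}$.

Single-copy measurements solve this problem with $O(dL/\eps^2)$ copies~\cite{HKP20}, and joint measurements do better. Chen, Li, and Liu~\cite{CLL24} showed that the classical rate $O(L/\eps^2)$ is attainable when $\eps\le d^{-12}$. Pelecanos, Spilecki, and Wright~\cite{PSW25} extended this to $\eps=O(1/d)$ by proving the bound $O(L/\eps^2+L(d/\eps^2)^{2/3})$. Svetlichnyy~\cite{Sve26} recently proved the nearly matching lower bound $\Omega(L/\eps^2+(dL/\eps^2)^{2/3})$.

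This paper concerns the second result of~\cite{CLL24}, which says that \emph{dimension can be exchanged for precision}. By sending every copy through a random channel, they turn an instance with parameters $(d,\eps)$ into one with parameters
\begin{equation}\label{eq:tradeoff}
\bigl(k,\ \Theta(\eps k/d)\bigr),\qquad\text{for any } 100\sqrt d/\eps\le k\le d .
\end{equation}
This range of $k$ is empty unless $\eps\gtrsim d^{-1/2}$, and they conjectured that the reduction extends to $\eps\gtrsim1/d$. This was one of their two reasons for proposing $\Theta((d/\eps+1/\eps^2)\log m)$ as the true rate. The proposed rate was refuted in~\cite{PSW25}, but that result does not address the reduction. To our knowledge, two questions about it have remained open. Can better channels lose less than a factor of $d/k$ in precision? And is the restriction $k\gtrsim\sqrt d/\eps$ necessary?

These questions also have an operational meaning. If the copies are prepared at different sites, and each site can send $\log_2k$ qubits to a central processor, they ask how many sites are needed. This is the model of distributed quantum inference that was introduced for state certification in~\cite{DSW26}; see also~\cite{CDSW26}. Earlier, Harrow, Montanaro, and Short~\cite{HMS15} limited how well one channel can preserve distances between states. In our setting every copy may be compressed differently, and the outputs may be measured together.

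We answer both questions.
\begin{itemize}[leftmargin=*]
\item \textbf{The linear tradeoff is optimal.} For $\log(2m)\le k^2$, no choice of channels into dimension $k$, even an adaptive one, improves on~\eqref{eq:tradeoff} by more than a constant factor in sample complexity.
\item \textbf{The threshold $\sqrt d/\eps$ is necessary for linear reductions.} A reduction that uses one random channel and one reduced observable, as in~\cite{CLL24}, saves at most a constant factor in dimension once $\eps\lesssim d^{-1/2}$. For such reductions the conjectured extension is false.
\item \textbf{The tradeoff itself has no such threshold.} Using several channels and a nonlinear recentering step, we attain the sample complexity predicted by~\eqref{eq:tradeoff} for every $2\le k\le d$ with $\log(2m)\le k^2$.
\end{itemize}

\section{Our contributions}

We also keep track of the number $t$ of systems that are measured at once.

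\begin{definition}\label{def:protocol}
A \emph{$(k,t)$-protocol} works in rounds. In each round it uses its random seed and its earlier outcomes to choose a number $b\le t$, channels $\Phi_1,\dots,\Phi_b:\C^{d\times d}\to\C^{k\times k}$, and a POVM. It then receives the outcome of this POVM on $\Phi_1(\rho)\otimes\dots\otimes\Phi_b(\rho)$. It \emph{uses $n$ copies} if the numbers $b$ always sum to at most $n$.

Let $\Nn_{k,t}(d,m,\eps)$ be the least $n$ for which some such protocol has the following guarantee. For every state and every fixed list of $m$ observables, revealed after the last round, all $m$ estimates have error at most $\eps$ with probability at least $2/3$. We write $\Nn_k=\Nn_{k,\infty}$, and $\Nn(d,m,\eps)=\Nn_d(d,m,\eps)$ for the unrestricted sample complexity.
\end{definition}

Any classical output of a channel counts toward its dimension $k$, and the channels share no entanglement. Our main result is the following.

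\begin{theorem}\label{thm:main}
There is an absolute constant $\eps_0>0$ such that for all $2\le k\le d$, $1\le t\le\infty$, $m\ge1$, and $0<\eps\le\eps_0$,
\[
\Nn_{k,t}(d,m,\eps)=\Theta\Bigl(\frac{d^2L}{k^2\eps^2}+\Bigl(\frac{d^2L}{k\eps^2}\Bigr)^{2/3}+\frac{d^2L}{k\sqrt t\,\eps^2}\Bigr).
\]
The upper bound is attained by a nonadaptive protocol.
\end{theorem}

The implied constants are absolute, and we make no claim about running time. For fixed $L$, the formula depends on $d$ and $\eps$ only through $d/\eps$. Applying it in dimensions $d$ and $k$ gives the tradeoff in both directions.

\begin{corollary}\label{cor:tradeoff}
If $2\le k\le d$, $\eps\le\eps_0$, and $\log(2m)\le k^2$, then
$\Nn_k(d,m,\eps)=\Theta\bigl(\Nn(k,m,\eps k/d)\bigr)$.
\end{corollary}

We make two remarks. First, the theorem accounts for the rate proposed in~\cite{CLL24}. Take $t=\infty$. The first term is the classical rate for error $\eps k/d$, and it dominates exactly when $k^2\lesssim d\sqrt L/\eps$. The best sample complexity over such $k\le d$ is
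\[
\Theta\bigl(d\sqrt L/\eps+L/\eps^2\bigr).
\]
For constant $m$ this is $\Theta(d/\eps+1/\eps^2)$. So the proposed rate is exactly what one gets by compressing each copy until the problem enters the high-precision regime.

Second, the uncompressed endpoint $k=d$ agrees with earlier work. For $t=\infty$, the lower bound there is due to~\cite{Sve26}, and the upper bound has the form conjectured in that paper. For $L=d^2$ we recover the rate of tomography with $t$-copy measurements~\cite{PSW25,KLMR26}. Our subject is the dependence on $k$.

\medskip\noindent\textbf{A barrier for linear reductions.}
Our protocol is not a black-box reduction to a single $k$-dimensional expectation value. The next result shows that it cannot be.

\begin{definition}
A \emph{linear reduction} from dimension $d$ to dimension $k$ with error $\eps$ uses a random seed to choose a channel $\Phi:\C^{d\times d}\to\C^{k\times k}$. From the seed and an observable $O$ it produces a Hermitian $O'\in\C^{k\times k}$. For every fixed $\rho$ and $O$, we require $|\tr(O'\Phi(\rho))-\tr(O\rho)|\le\eps$ with probability at least $2/3$.
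\end{definition}

The word ``linear'' refers to the dependence on $\rho$. The map $O\mapsto O'$ is arbitrary, and so is the norm of $O'$. The random projection of~\cite{CLL24} is a linear reduction, once a single extra dimension is used to flag discarded copies.

\begin{theorem}\label{thm:linear}
For $d\ge2$ and $\eps\le\eps_0$, every linear reduction with error $\eps$ has $k=\Omega(\min\{d,\sqrt d/\eps\})$.
\end{theorem}

This matches~\eqref{eq:tradeoff} up to a constant factor.

\section{Technical overview}

\noindent\textbf{From shadows to Fisher information.}
We take a family of nearly maximally mixed states with $\Theta(L)$ parameters, together with at most $m$ observables that locate the parameter. We conjugate both by a Haar random unitary. All states in the family have the same two eigenvalues, each with multiplicity $d/2$. As a result, even given the state, each tangent direction of the family is isotropic in a space of dimension $d^2/2$. A protocol that has not seen the observables can therefore collect only an average share of Fisher information in that direction. It remains to bound the \emph{trace} of the Fisher information matrix. We pass from this trace to sample complexity through the log-Sobolev and Fano inequalities, as Keskin, Luo, Majid, and Radzihovsky~\cite{KLMR26} do for tomography. Trace bounds play a similar role under classical communication constraints~\cite{BHO20}.

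\medskip\noindent\textbf{Fisher information after compression.}
For a measurement of $b$ compressed copies, the score of an outcome is described by a matrix $\gamma=\sum_iR_i(\psi_i)$. Here the $\psi_i$ are the marginals of a state associated with the outcome, and $R_i$ is the Petz recovery map of $\Phi_i$. For identity channels, this formula and the bound $\E\norm{\gamma-\E\gamma}_F^2\lesssim b^{3/2}$ appear in~\cite{KLMR26}, building on~\cite{ZH18,CLL24b}. Their proof applies Schur--Weyl duality to $\rho^{\otimes b}$. We need to gain a further factor of $k/d$, and our outputs have no permutation symmetry.

We expand $\norm{\gamma}_F^2=\sum_j\ip{R_j(\psi_j),\gamma}$. In the $j$th term, we compare every system with system $j$ through the completely positive maps $R_i^*R_j$. If this term is large, then many systems correlate with one vector in $\C^k$. We dominate all such vectors at once by the projector onto a symmetric subspace, a standard device~\cite{Har13}. The gain comes from the fact that this subspace is built on $\C^k$ and not on $\C^d$. A separate argument handles very small eigenvalues of $\Phi_i(\rho)$, so no assumption on the channels is needed.

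\medskip\noindent\textbf{Matching the lower bound.}
We use the channel of~\cite{HMS15,DSW26}: apply a random unitary, then trace out a factor of dimension $d/k$. To benefit from joint measurements, we use the same unitary on a whole batch of $b$ copies. The random choice of channel then contributes a variance of order $d\norm{\rho}_F^2/k^2$, however large the batch is. This is the obstruction behind Theorem~\ref{thm:linear}. It becomes harmless if we first subtract an estimate $\wt\rho$ with $\norm{\rho-\wt\rho}_F^2\lesssim d/b$.

This estimate must itself come from compressed copies. We show that for $b\le k^2$, four batches suffice. The key point is that each compressed state gives an operator \emph{upper bound} on $\rho$, much as each row of a count-min sketch~\cite{CM05} gives upper bounds on frequencies. Two such bounds locate a small subspace outside of which $\rho$ has small norm. Least squares on two more batches then gives $\wt\rho$.

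\section{Outlook}

Theorem~\ref{thm:main} determines, up to constants, the cost of reducing the dimension of each copy for general states and observables. It does not cover channels that output unlimited classical information alongside a $k$-dimensional quantum system. That model is stronger, since it already contains all single-copy measurements, and it would be interesting to find its rate. It also remains to find the rate for low-rank states, and to attain our bounds with efficient circuits and post-processing.

\begin{thebibliography}{99}
\small
\bibitem{ALPC19} E.~Aras, K.-Y.~Lee, A.~Pananjady, and T.~Courtade. A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors. In \emph{ISIT}, 2019.
\bibitem{BHO20} L.~Barnes, Y.~Han, and A.~\"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{JMLR}, 21, 2020.
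\bibitem{CDSW26} K.~Chen, M.~Doosti, R.~Sweke, and C.~Wadhwa. Distributed quantum property testing with quantum carrier pigeons. arXiv:2609.08864, 2026.
\bibitem{CLL24} S.~Chen, J.~Li, and A.~Liu. Optimal high-precision shadow estimation. arXiv:2407.13874, 2024.
\bibitem{CLL24b} S.~Chen, J.~Li, and A.~Liu. An optimal tradeoff between entanglement and copy complexity for state tomography. In \emph{STOC}, 2024.
\bibitem{CM05} G.~Cormode and S.~Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. \emph{J.~Algorithms}, 55, 2005.
\bibitem{DSW26} M.~Doosti, R.~Sweke, and C.~Wadhwa. Distributed quantum property testing with communication constraints. arXiv:2604.05962, 2026.
\bibitem{GW09} R.~Goodman and N.~Wallach. \emph{Symmetry, Representations, and Invariants}. Springer, 2009.
\bibitem{Gro11} D.~Gross. Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inf. Theory}, 57, 2011.
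\bibitem{Har13} A.~Harrow. The church of the symmetric subspace. arXiv:1308.6595, 2013.
\bibitem{HMS15} A.~Harrow, A.~Montanaro, and A.~Short. Limitations on quantum dimensionality reduction. arXiv:1012.2262, 2010.
\bibitem{HKP20} H.-Y.~Huang, R.~Kueng, and J.~Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics}, 16, 2020.
\bibitem{KLMR26} U.~Keskin, J.~Luo, M.~Majid, and M.~Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718, 2026.
\bibitem{LV07} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30, 2007.
\bibitem{MM13} E.~Meckes and M.~Meckes. Spectral measures of powers of random matrices. \emph{Electron. Commun. Probab.}, 18, 2013.
\bibitem{OW16} R.~O'Donnell and J.~Wright. Efficient quantum tomography. In \emph{STOC}, 2016.
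\bibitem{PSTW25} A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright. Mixed state tomography reduces to pure state tomography. arXiv:2511.15806, 2025.
\bibitem{PSW25} A.~Pelecanos, J.~Spilecki, and J.~Wright. The debiased Keyl's algorithm: a new unbiased estimator for full state tomography. arXiv:2510.07788, 2025.
\bibitem{Sve26} P.~Svetlichnyy. Optimal lower bound on the sample complexity of coherent classical shadows for mixed states. arXiv:2610.18031, 2026.
\bibitem{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{XR17} A.~Xu and M.~Raginsky. Information-theoretic lower bounds on Bayes risk in decentralized estimation. \emph{IEEE Trans. Inf. Theory}, 63, 2017.
\bibitem{ZH18} H.~Zhu and M.~Hayashi. Universally Fisher-symmetric informationally complete measurements. \emph{Phys. Rev. Lett.}, 120, 2018.
\end{thebibliography}

\newpage
\appendix

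\section{Representation Theory and a Gaussian POVM}

We write $\ip{X,Y}=\tr(X^\dagger Y)$, and $\norm{\cdot}$, $\norm{\cdot}_F$, $\norm{\cdot}_1$ for the operator, Frobenius, and trace norms. The adjoint of a map $\Phi$ is $\Phi^*$. Logarithms are natural, and $\lesssim$ hides an absolute constant.

For a partition $\lambda\vdash b$ with $\ell(\lambda)\le k$ rows, let $\Pi_\lambda$ be the projector onto the corresponding Schur subspace of $(\C^k)^{\otimes b}$.

\begin{fact}[Schur--Weyl duality~\cite{GW09}]\label{fact:sw}
The projectors $\Pi_\lambda$ sum to $I$ and commute with every $X^{\otimes b}$. An operator that commutes with all permutations and with $U^{\otimes b}$ for all unitaries $U$ is a scalar on each Schur subspace. If $X\succeq0$ has rank at least $\ell(\lambda)$, then $\tr(\Pi_\lambda X^{\otimes b})>0$.
\end{fact}

\begin{fact}[\cite{PSW25,PSTW25}]\label{fact:rows}
For any state $\sigma$, the outcome of measuring $\sigma^{\otimes b}$ with $\{\Pi_\lambda\}$ satisfies $\E\ell(\lambda)\le2\sqrt b$.
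\end{fact}

We use a Gaussian version of the quasi-purification estimator of~\cite{PSTW25}. Rank-dependent tail bounds are known for a closely related estimator; see the discussion in~\cite{Sve26}. We prove the bound we need directly.

Let $\mu_\ell$ be the measure on $\C^{k\times\ell}$ with density $\pi^{-k\ell}e^{-\norm{G}_F^2}$. By Fact~\ref{fact:sw}, there are constants $c_\lambda>0$ with $\int\Pi_\lambda(GG^\dagger)^{\otimes b}\,d\mu_{\ell(\lambda)}=c_\lambda\Pi_\lambda$.

\begin{definition}[Gaussian estimator]
Measure $\sigma^{\otimes b}$ with the POVM $\{c_\lambda^{-1}\Pi_\lambda(GG^\dagger)^{\otimes b}\,d\mu_{\ell(\lambda)}(G)\}_{\lambda,G}$. Put $\ell=\ell(\lambda)$ and output $\wh\sigma=(GG^\dagger-\ell I)/b$.
\end{definition}

\begin{lemma}\label{lem:gauss}
The estimator is unbiased. For every Hermitian $A$,
\begin{equation}\label{eq:var}
\Var\ip{A,\wh\sigma}\le\frac{2\tr(\sigma A^2)}b+\frac{2\norm A_F^2}{b^{3/2}},
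\end{equation}
and if $\norm A\le1/2$, then
\begin{equation}\label{eq:mgf}
\E\exp\bigl(b\ip{A,\wh\sigma-\sigma}-\ell\norm A_F^2\bigr)\le\exp\bigl(2b\tr(\sigma A^2)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Let $\norm A<1$ and $\Sigma=(I-A)^{-1}$. The measure $\det(I-A)^\ell e^{\ip{A,GG^\dagger}}d\mu_\ell(G)$ is the law of $\Sigma^{1/2}G$ for $G\sim\mu_\ell$. Integrating $c_\lambda^{-1}\Pi_\lambda(GG^\dagger)^{\otimes b}$ against it therefore gives $\Pi_\lambda\Sigma^{\otimes b}$. Summing over $\lambda$ and taking the trace against $\sigma^{\otimes b}$,
\begin{equation}\label{eq:identity}
\E\bigl[\det(I-A)^\ell e^{\ip{A,GG^\dagger}}\bigr]=\bigl(\tr\sigma(I-A)^{-1}\bigr)^b .
\end{equation}
For $|a|\le1/2$ we have $\log(1-a)\ge-a-a^2$ and $(1-a)^{-1}\le1+a+2a^2$. Together with $1+y\le e^y$, these turn~\eqref{eq:identity} into~\eqref{eq:mgf}.

Next replace $A$ by $zA$ in~\eqref{eq:identity} and expand at $z=0$. The linear terms give $\E\ip{A,\wh\sigma}=\ip{A,\sigma}$. The quadratic terms give
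$b^2\Var\ip{A,\wh\sigma}=\norm A_F^2\E\ell+2b\tr(\sigma A^2)-b\ip{A,\sigma}^2$.
Fact~\ref{fact:rows} now gives~\eqref{eq:var}.
\end{proof}

\section{Basic Facts}

\begin{fact}[\cite{OW16}]\label{fact:keyl}
Given $b$ copies of a $k$-dimensional state $\sigma$, Keyl's estimator $\check\sigma$ satisfies $\E\norm{\check\sigma-\sigma}_F^2\le4k/b$.
\end{fact}

\begin{fact}[\cite{MM13}]\label{fact:haar}
Haar measure on $U(d)$, with the Frobenius metric, satisfies a log-Sobolev inequality with constant $O(1/d)$. In particular, $\Var f\lesssim\E|\nabla f|^2/d$ for smooth $f$. If $f$ is $\Lambda$-Lipschitz and $u\ge1$, then with probability at least $1-e^{-u}$, $f$ is within $O(\Lambda\sqrt{u/d})$ of both its mean and its median.
\end{fact}

\begin{fact}[see~\cite{Ver18}]\label{fact:net}
A subset of a ball of radius $R$ in a $p$-dimensional real normed space contains a $\delta R$-net of size at most $(1+2/\delta)^p$. In particular, the unit sphere of $\C^k$ has a $1/4$-net of size at most $9^{2k}$. For $y,w$ ranging over such nets, $\norm X\le2\max|y^\dagger Xw|$, and for Hermitian $X$ one may take $y=w$.
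\end{fact}

\begin{fact}[see~\cite{Ver18}]\label{fact:rmt}
A real standard Gaussian $h\times h$ matrix has $\E\norm G\le2\sqrt h$ and $\E\norm G_F\ge h/\sqrt2$. If $D/q$ exceeds a large absolute constant, then with probability at least $1-10^{-4}$, all singular values of a complex standard Gaussian $D\times q$ matrix lie in $[0.9\sqrt D,1.1\sqrt D]$.
\end{fact}

\begin{fact}[\cite{ALPC19,XR17}]\label{fact:info}
Let $\theta\sim N(0,I_p)$, and let $x$ be an observation.
\begin{enumerate}[label=(\alph*)]
\item If $x$ has conditional density $q_x(\theta)$ and each $\sqrt{q_x}$ is Lipschitz, then $I(\theta;x)\le\frac12\E|\nabla_\theta\log q_x(\theta)|^2$.
\item If an event has probability at least $1/2$ under the law of $(\theta,x)$, and at most $a$ under the product of its marginals, then $I(\theta;x)\ge\frac12\log(1/a)-\log2$.
\end{enumerate}
\end{fact}

Part (a) is the Gaussian log-Sobolev inequality for $q_x$, integrated over $x$. Part (b) is data processing for relative entropy.

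\section{Fisher Information of Compressed Copies}

Call $\rho$ \emph{balanced} if $I/(2d)\preceq\rho\preceq2I/d$. In finite dimension, every POVM has a density $M_x$ with respect to a scalar measure. So the transcript $x$ of a protocol, including its seed, has a density $p_x(\rho)$ that is polynomial in $\rho$. Any two balanced states dominate each other up to a factor of $4$. Hence $p_x$ is either positive on all balanced states or zero on all of them, and we discard transcripts of the second kind.

The \emph{score} $S_x$ is the traceless Hermitian matrix such that the derivative of $\log p_x$ at $\rho$, in any traceless Hermitian direction $X$, equals $\ip{S_x,X}$. The trace of the Fisher information matrix is $\E\norm{S_x}_F^2$. The results of this section do not require $k\le d$.

\begin{theorem}\label{thm:fisher}
Let $\rho$ be balanced, and let $\Phi_1,\dots,\Phi_b:\C^{d\times d}\to\C^{k\times k}$ be arbitrary channels. Every POVM on $\bigotimes_i\Phi_i(\rho)$ satisfies
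\[
\E\norm{S_x}_F^2\lesssim dkb\min\{k,\sqrt b\}.
\]
\end{theorem}

We first rewrite the score. Let $\sigma_i=\Phi_i(\rho)$ and $\sigma=\bigotimes_i\sigma_i$. Since $\rho$ is invertible, every output of $\Phi_i$ lives on the support of $\sigma_i$. We restrict to these supports, so each $\sigma_i$ is invertible on a space of dimension at most $k$. The Petz map
\[
R_i(Y)=\rho^{1/2}\,\Phi_i^*\bigl(\sigma_i^{-1/2}Y\sigma_i^{-1/2}\bigr)\,\rho^{1/2}
\]
is a channel with $R_i(\sigma_i)=\rho$. To the outcome $x$ we associate
\[
\psi=\frac{\sigma^{1/2}M_x\sigma^{1/2}}{\tr(M_x\sigma)},\qquad\gamma=\sum_{i=1}^bR_i(\psi_i),
\]
where $\psi_i$ is the $i$th marginal of the state $\psi$. Then $\E\psi=\sigma$ and $\E\gamma=b\rho$. By the product rule, for traceless Hermitian $X$,
\[
\ip{S_x,X}=\sum_i\tr\bigl(\psi_i\,\sigma_i^{-1/2}\Phi_i(X)\sigma_i^{-1/2}\bigr)=\ip{\rho^{-1/2}(\gamma-b\rho)\rho^{-1/2},X}.
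\]
Therefore
\begin{equation}\label{eq:score}
\norm{S_x}_F\le2d\,\norm{\gamma-b\rho}_F .
\end{equation}
Below, an operator on system $i$ is identified with its extension by the identity on the other systems.

\begin{claim}\label{claim:rank}
$\E\norm{\gamma-b\rho}_F^2\le2bk^2/d$.
\end{claim}
\begin{proof}
For Hermitian $X$ we have $\ip{X,\gamma}=\tr(\psi\sum_iR_i^*(X))$. Since $\E\psi=\sigma$, Jensen's inequality bounds the variance of this quantity by the variance of the operator $\sum_iR_i^*(X)$ in the product state $\sigma$. That variance is at most $\sum_iq_i(X)$, where $q_i(X)=\tr(\sigma_iR_i^*(X)^2)$. By the Kadison--Schwarz inequality,
\[
q_i(X)\le\tr(\sigma_iR_i^*(X^2))=\tr(\rho X^2)\le2\norm X_F^2/d .
\]
The quadratic form $q_i$ has rank at most $k^2$, so its trace is at most $2k^2/d$. Summing over an orthonormal basis of Hermitian matrices $X$ proves the claim.
\end{proof}

This suffices when $b\ge k^2$. For smaller $b$, define $\tau_j=(\sigma_j^{-1}+kI)^{-1}$, so that $\tau_j\preceq\sigma_j$ and $\tau_j\preceq I/k$. The next claim is the main step.

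\begin{claim}\label{claim:sym}
Let $b\le k^2$ and $j\in[b]$. There is a function $N_j\in[0,b]$ of the outcome such that $\Pr[N_j>13\sqrt b]\le2^{-\sqrt b}$ and
\[
\ip{R_j(Y),\gamma}\le\frac2d\tr(\tau_j^{-1}Y)\,N_j\qquad\text{for all }Y\succeq0 .
\]
\end{claim}
\begin{proof}
For $i\in[b]$, define a completely positive map from system $j$ to system $i$ by
\[
\Lambda_i(W)=\frac d2\,R_i^*\bigl(R_j(\tau_j^{1/2}W\tau_j^{1/2})\bigr).
\]
Using $\rho\preceq2I/d$ and the two bounds on $\tau_j$, we get
\begin{equation}\label{eq:lambda}
\Lambda_i(I)\preceq\frac d2R_i^*(\rho)\preceq I,\qquad
\Lambda_i^*(\sigma_i)=\frac d2\,\tau_j^{1/2}R_j^*(\rho)\,\tau_j^{1/2}\preceq\frac Ik .
\end{equation}
For a unit vector $y$ of system $j$, let $F_y=\sum_i\Lambda_i(yy^\dagger)$, and set $N_j=\max_y\tr(\psi F_y)$. Then $N_j\in[0,b]$. The inequality in the claim follows by expanding $\tau_j^{-1/2}Y\tau_j^{-1/2}$ in its eigenbasis.

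It remains to prove the tail bound. Let $T=\lceil\sqrt b\rceil$. For numbers $a_i\in[0,1]$, summing over distinct indices one at a time shows that
$(\sum_ia_i-T)_+^T\le T!\sum_{|J|=T}\prod_{i\in J}a_i$.
The summands of $F_y$ act on different systems and lie between $0$ and $I$, so this inequality applies to them. Let $\Pi_{\rm sym}$ project onto the symmetric subspace of $T$ copies of system $j$. Since $(yy^\dagger)^{\otimes T}\preceq\Pi_{\rm sym}$, complete positivity gives
\[
(F_y-TI)_+^T\preceq T!\sum_{|J|=T}\Bigl(\bigotimes_{i\in J}\Lambda_i\Bigr)(\Pi_{\rm sym})=:K .
\]
The operator $K$ does not depend on $y$. By Jensen's inequality, $(N_j-T)_+^T\le\tr(\psi K)$. Taking expectations and using~\eqref{eq:lambda},
\[
\E(N_j-T)_+^T\le\tr(\sigma K)\le\frac{b^T}{k^T}\binom{k+T}T\le\Bigl(\frac{eb}T+\frac{eb}k\Bigr)^T\le(2e\sqrt b)^T .
\]
As $T+4e\sqrt b\le13\sqrt b$, Markov's inequality finishes the proof.
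\end{proof}

We would like to take $Y=\psi_j$. However, if $\sigma_j$ has tiny eigenvalues, then $\tr(\tau_j^{-1}\psi_j)$ may be huge on the rare outcomes where $N_j$ is large. We treat these eigenvalues separately. Let $P_j$ project onto the eigenspaces of $\sigma_j$ with eigenvalue below $1/(kb^2)$, so that $\tr(\sigma_jP_j)\le b^{-2}$. For an operator $\phi\succeq0$ on the $b$ systems, with marginals $\phi_j$, put $g(\phi)=\sum_jR_j(P_j\phi_jP_j)$.

\begin{claim}\label{claim:small}
$\E\norm{g(\psi)}_F^2\le32bk/d$.
\end{claim}
\begin{proof}
Every $Y\succeq0$ satisfies $Y\preceq\tr(\sigma_j^{-1}Y)\sigma_j$, so $\norm{R_j(Y)}\le\frac2d\tr(\sigma_j^{-1}Y)$. Hence
\begin{equation}\label{eq:g}
\norm{g(\phi)}_F^2\le\tr g(\phi)\cdot\norm{g(\phi)}\le\tr\Bigl(\phi\sum_jP_j\Bigr)\cdot\frac2d\sum_j\tr(\phi\,\sigma_j^{-1}P_j).
\end{equation}
Let $E_1$ project onto the eigenspaces of $\sum_jP_j$ with eigenvalue $0$ or $1$, and let $E_2=I-E_1$. Both commute with every $\sigma_j$ and $P_j$.

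For $\phi=E_1\psi E_1$, the first factor in~\eqref{eq:g} is at most $1$, and the second has expectation at most $2bk/d$. For $\phi=E_2\psi E_2$, the first factor is at most $b$. Since $E_2P_j\preceq P_j\sum_{i\ne j}P_i$,
\[
\E\tr(\phi\,\sigma_j^{-1}P_j)\le\tr(P_j)\sum_{i\ne j}\tr(\sigma_iP_i)\le k/b,
\]
so the second factor has expectation at most $2k/d$. In both cases $\E\norm{g(\phi)}_F^2\le2bk/d$. Finally, $\psi\preceq2E_1\psi E_1+2E_2\psi E_2$, the map $g$ is positive, and the Frobenius norm is monotone on positive semidefinite matrices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fisher}]
By~\eqref{eq:score} and Claim~\ref{claim:rank}, it suffices to show that $\E\norm\gamma_F^2\lesssim kb^{3/2}/d$ when $b\le k^2$. Let $Y_j=(I-P_j)\psi_j(I-P_j)$ and $w_j=\tr(\tau_j^{-1}Y_j)$. Then $w_j\le2kb^2$ always, and $\E w_j\le\tr(\tau_j^{-1}\sigma_j)\le2k$. By Claim~\ref{claim:sym},
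\[
\E\ip{R_j(Y_j),\gamma}\le\frac2d\E[w_jN_j]\le\frac2d\bigl(26k\sqrt b+2kb^3\,2^{-\sqrt b}\bigr)\lesssim\frac{k\sqrt b}d .
\]
Moreover $\gamma\preceq2\sum_jR_j(Y_j)+2g(\psi)$. Take the inner product with $\gamma$, and use $2\ip{g(\psi),\gamma}\le2\norm{g(\psi)}_F^2+\frac12\norm\gamma_F^2$. This gives
\[
\norm\gamma_F^2\le4\sum_j\ip{R_j(Y_j),\gamma}+4\norm{g(\psi)}_F^2 .
\]
Taking expectations and applying Claim~\ref{claim:small} completes the proof.
\end{proof}

\begin{corollary}\label{cor:fisher}
At every balanced state, the transcript of a $(k,t)$-protocol using $n$ copies satisfies $\E\norm{S_x}_F^2\lesssim dkn\min\{k,\sqrt t,\sqrt n\}$.
\end{corollary}
\begin{proof}
The score of the transcript is the sum of the conditional scores of the rounds. Each has mean zero given the past, so their second moments add. Apply Theorem~\ref{thm:fisher} to each round, noting that the batch sizes are at most $\min\{t,n\}$ and sum to at most $n$.
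\end{proof}

\section{Lower Bound via Random Rotation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Fix a successful $(k,t)$-protocol using $n$ copies. By restricting to a subspace, we may assume $d=2h$ is even. Let $\delta>0$ be a small absolute constant, chosen below, and suppose $\beta:=\eps/\delta\le1/2$. Let $p$ be the largest positive integer with $p\le h^2$ and $(1+2/\delta)^p\le m$, or $p=1$ if there is none. Then $p\gtrsim L$.

\medskip\noindent\textbf{The states.}
Let $\theta\sim N(0,I_p)$. Consider a uniformly random linear isometry $\theta\mapsto B_\theta$ from $\R^p$ into $\R^{h\times h}$. Then $B_\theta$ is distributed as $|\theta|\,G/\norm G_F$ for an independent Gaussian matrix $G$. The length and direction of $G$ are independent, so Fact~\ref{fact:rmt} gives $\E\norm{B_\theta}\le3\sqrt{p/h}$. Fix an isometry for which this bound holds in expectation over $\theta$. Put
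\[
W_\theta=\frac1{60}\sqrt{\frac hp}\,B_\theta,\qquad\mathcal K=\{\theta:\norm{W_\theta}\le1\}.
\]
The set $\mathcal K$ is compact and convex, and it has Gaussian measure at least $0.95$. Let $\pi$ be the Euclidean projection onto $\mathcal K$. Writing $Z=\beta W_{\pi(\theta)}$, define
\[
H_\theta=\begin{pmatrix}\sqrt{I-ZZ^\dagger}&Z\\Z^\dagger&-\sqrt{I-Z^\dagger Z}\end{pmatrix},\qquad
\rho=\frac1d\Bigl(I+\frac12VH_\theta V^\dagger\Bigr),
\]
where $V$ is an independent Haar random unitary. We have $H_\theta^2=I$ and $\tr H_\theta=0$, so $\rho$ is a balanced state. On $\norm Z\le1/2$, the power series of the square root shows that $Z\mapsto H$ is $O(1)$-Lipschitz in Frobenius norm. Thus $\theta\mapsto H_\theta$ is Lipschitz, and its partial derivatives satisfy
\begin{equation}\label{eq:deriv}
\norm{\partial_aH_\theta}_F^2\lesssim\beta^2h/p\qquad\text{for almost every }\theta .
\end{equation}
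Let $x$ be the transcript of the protocol on $\rho$.

\medskip\noindent\textbf{Success requires information.}
The matrices $W_\theta$ with $\theta\in\mathcal K$ have Frobenius norm at most $\sqrt h$. Choose a $\delta\sqrt h$-net $\{W_u\}$ among them, of size at most $(1+2/\delta)^p$. Query the observables
\[
O_u=V\begin{pmatrix}0&W_u\\W_u^\dagger&0\end{pmatrix}V^\dagger .
\]
If $p>1$ there are at most $m$ of these. If $p=1$ they are all multiples of one observable by factors in $[-1,1]$, so one query suffices. For $\theta\in\mathcal K$ we have $\tr(O_u\rho)=\beta\ip{W_u,W_\theta}/d$.

Let $\wh\theta\in\mathcal K$ be a parameter that agrees with all the answers to within $\eps$, if one exists, and $0$ otherwise. It is a function of $(V,x)$. With probability at least $0.95\cdot\frac23>\frac12$, we have $\theta\in\mathcal K$ and all answers are accurate. In that case $D=W_\theta-W_{\wh\theta}$ satisfies $|\ip{W_u,D}|\le2\eps d/\beta=4\delta h$ for all $u$. Approximating $W_\theta$ and $W_{\wh\theta}$ by net points, and using $\norm D_F\le2\sqrt h$,
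\[
\norm D_F^2=\ip{W_\theta,D}-\ip{W_{\wh\theta},D}\le2(4\delta h+2\delta h).
\]
Hence $|\theta-\wh\theta|^2\le12\cdot60^2\,\delta p$. By a volume bound, any ball of radius $a\sqrt p$ has Gaussian measure at most $(ea^2)^{p/2}$. Choose $\delta$ so that this is at most $e^{-4p}$ for $a^2=12\cdot60^2\delta$. Since $V$ is independent of $\theta$, Fact~\ref{fact:info}(b) gives
\begin{equation}\label{eq:need}
I(\theta;x\mid V)=I(\theta;V,x)\ge2p-\log2\ge p .
\end{equation}

\medskip\noindent\textbf{The transcript has little information.}
Differentiating $H_\theta^2=I$ shows that $\partial_aH_\theta$ anticommutes with $H_\theta$. So $X=V(\partial_aH_\theta)V^\dagger$ is block off-diagonal with respect to the two eigenspaces of $\rho$. Condition on $\theta$ and $\rho$. The law of the off-diagonal block of $X$ is then invariant under left and right multiplication by $h\times h$ unitaries. The real and imaginary parts of its entries are therefore centered, uncorrelated, and of equal variance. Thus, for any fixed Hermitian $S$,
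\[
\E\bigl[\ip{S,X}^2\mid\theta,\rho\bigr]\le\frac{\norm S_F^2\,\norm{\partial_aH_\theta}_F^2}{2h^2}.
\]
Given $\rho$, the transcript is independent of $(\theta,V)$, because it is produced before the observables are revealed. We may therefore take $S=S_x$. Since $\partial_a\rho=X/(2d)$, Fact~\ref{fact:info}(a), the bound~\eqref{eq:deriv}, and Corollary~\ref{cor:fisher} give
\[
I(\theta;x\mid V)\le\frac12\sum_{a=1}^p\E\ip{S_x,\partial_a\rho}^2\lesssim\frac{\beta^2}{d^3}\E\norm{S_x}_F^2\lesssim\frac{\eps^2kn}{d^2}\min\{k,\sqrt t,\sqrt n\}.
\]
Comparing with~\eqref{eq:need}, we obtain $n\min\{k,\sqrt t,\sqrt n\}\gtrsim d^2L/(k\eps^2)$. The three entries of the minimum give the three terms of the theorem.
\end{proof}

\section{Upper Bound for Recentered States}

In this section and the next, assume $d=ks$ for an integer $s$, with $k\ge2$, and identify $\C^d$ with $\C^k\otimes\C^s$. For a unitary $U$, define
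\[
\Phi_U(X)=\tr_2(UXU^\dagger),\qquad\text{so that}\qquad\Phi_U^*(Y)=U^\dagger(Y\otimes I_s)U .
\]
The map $\Phi_U^*\Phi_U/s$ is an orthogonal projection of rank $k^2$ that fixes $I$. In particular, $\norm{\Phi_U(X)}_F\le\sqrt s\norm X_F$. For Haar random $U$ we have $\E\Phi_U(X)=\tr(X)I/k$. By Schur's lemma, for traceless $X$ and $Y$,
\begin{equation}\label{eq:alpha}
\E\ip{\Phi_U(X),\Phi_U(Y)}=\alpha\ip{X,Y},\qquad\alpha=s\,\frac{k^2-1}{d^2-1}\in\Bigl[\frac3{4s},\frac1s\Bigr].
\end{equation}
It suffices to estimate the traceless part of each observable. So in this section $O$ is Hermitian and traceless, with $\norm O\le2$.

\begin{claim}\label{claim:obs}
We have $\E\norm{\Phi_U(O)}^2\lesssim1$. Moreover, there is an absolute constant $C_0$ and a decomposition $\Phi_U(O)=A_U+A'_U$ into Hermitian matrices with the following properties. Always $\norm{A_U}\le C_0$, and $U\mapsto A_U$ is $4\sqrt s$-Lipschitz in Frobenius norm. For each $u\ge1$, $\norm{A'_U}_F\lesssim\sqrt{u/k}$ with probability at least $1-e^{-u}$.
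\end{claim}
\begin{proof}
The map $U\mapsto\Phi_U(O)$ is $4\sqrt s$-Lipschitz and has mean zero. Apply Fact~\ref{fact:haar} to $y^\dagger\Phi_U(O)y$ for each $y$ in a $1/4$-net. This gives $\norm{\Phi_U(O)}\lesssim1+\sqrt{u/k}$ with probability at least $1-e^{-u}$, which proves the first statement.

Choose $C_0$ with $\Pr[\norm{\Phi_U(O)}\le C_0]>1/2$. Let $A_U$ be the Frobenius projection of $\Phi_U(O)$ onto the convex set of Hermitian matrices of norm at most $C_0$. Projection onto a convex set and distance to it are both $1$-Lipschitz. So $A_U$ and $\norm{A'_U}_F$ are $4\sqrt s$-Lipschitz. The latter has median zero, and Fact~\ref{fact:haar} applies.
\end{proof}

\begin{lemma}\label{lem:batch}
Let $b\le k^2$ and $v=d^2/(kb^{3/2})$. Let $\wt\rho$ be a fixed Hermitian matrix of trace one with $\norm{\rho-\wt\rho}_F^2\lesssim d/b$. Draw a Haar random $U$, run the Gaussian estimator on $b$ copies of $\sigma=\Phi_U(\rho)$, and set
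\begin{equation}\label{eq:Z}
Z(O)=\ip{O,\wt\rho}+\alpha^{-1}\ip{\Phi_U(O),\wh\sigma-\Phi_U(\wt\rho)} .
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item $\E Z(O)=\ip{O,\rho}$ and $\Var Z(O)\lesssim v$.
\item There are a constant $C_1\ge1$ and an event $\mathcal G$, not depending on $O$, such that $\Pr[\mathcal G]\ge0.99$ and, for every $O$ and every $1\le u\le1/v$,
\[
\Pr\bigl[\mathcal G\text{ and }|Z(O)-\ip{O,\rho}|>C_1\sqrt{uv}\bigr]\le e^{-u}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\Delta=\rho-\wt\rho$, $\Xi=\wh\sigma-\sigma$, and $f(U)=\ip{\Phi_U(O),\Phi_U(\Delta)}$. Let $\nu=k/b^{3/2}=v/s^2$, and note that $\norm\Delta_F^2/d\lesssim1/b\le\nu$. By~\eqref{eq:alpha},
\begin{equation}\label{eq:error}
\alpha\bigl(Z(O)-\ip{O,\rho}\bigr)=(f-\E f)+\ip{\Phi_U(O),\Xi}.
\end{equation}
Since $\alpha=\Theta(1/s)$, it suffices to prove both bounds for the right side, with $\nu$ in place of $v$ as the variance scale.

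(a) Given $U$, Lemma~\ref{lem:gauss} shows that the last term of~\eqref{eq:error} has mean zero and variance $O(\nu\norm{\Phi_U(O)}^2)$. This averages to $O(\nu)$ by Claim~\ref{claim:obs}. To bound the variance of $f$, we use
\begin{equation}\label{eq:tracelip}
\norm{\Phi_U(\Delta)-\Phi_{U'}(\Delta)}_1\le\norm{U\Delta U^\dagger-U'\Delta U'^\dagger}_1\le2\norm\Delta_F\norm{U-U'}_F .
\end{equation}
It gives $|\nabla f|\le4\sqrt s\,\norm{\Phi_U(\Delta)}_F+2\norm{\Phi_U(O)}\norm\Delta_F$. By Fact~\ref{fact:haar}, Claim~\ref{claim:obs}, and~\eqref{eq:alpha}, we get $\Var f\lesssim\norm\Delta_F^2/d\lesssim\nu$.

(b) Summing~\eqref{eq:var} over an orthonormal Hermitian basis, whose squares sum to $kI$, gives $\E\norm\Xi_F^2\le4k\nu$. Let $\mathcal U$ be the set of $U$ with $\norm{\Phi_U(\Delta)}_F^2\le1000\norm\Delta_F^2/s$, and define
\[
\mathcal G=\bigl\{U\in\mathcal U,\ \ \ell\le1000\sqrt b,\ \ \norm\Xi_F^2\le1000k\nu\bigr\}.
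\]
By Markov's inequality, $\Pr[\mathcal G]\ge0.99$. With $f_0(U)=\ip{A_U,\Phi_U(\Delta)}$, the right side of~\eqref{eq:error} equals
\[
\ip{A'_U,\Phi_U(\Delta)+\Xi}+\ip{A_U,\Xi}+(f_0-\E f).
\]
We show that on $\mathcal G$ each term is $O(\sqrt{u\nu})$, except with probability $e^{-u}/3$.

For the first term, $\norm{\Phi_U(\Delta)+\Xi}_F\lesssim\sqrt{k\nu}$ on $\mathcal G$. The bound follows from Cauchy--Schwarz and Claim~\ref{claim:obs}.

For the second term, condition on $U$ and apply~\eqref{eq:mgf} to $zA_U$, where $|z|\le1/(2C_0)$. Since $\norm{A_U}_F^2\le C_0^2k$ and $b\le k\sqrt b$,
\[
\E\bigl[\mathbf 1_{\mathcal G}\exp(zb\ip{A_U,\Xi})\bigr]\le\exp\bigl(O(z^2k\sqrt b)\bigr).
\]
We have $u\le1/\nu\le k\sqrt b$, so we may take $z=\pm(2C_0)^{-1}\bigl(u/(k\sqrt b)\bigr)^{1/2}$. The right side is then $e^{O(u)}$, and Markov's inequality bounds the term by $O(u/(|z|b))=O(\sqrt{u\nu})$.

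For the third term, Claim~\ref{claim:obs} and~\eqref{eq:tracelip} show that for $U,U'\in\mathcal U$,
\[
|f_0(U)-f_0(U')|\le\norm{A_U-A_{U'}}_F\norm{\Phi_U(\Delta)}_F+C_0\norm{\Phi_U(\Delta)-\Phi_{U'}(\Delta)}_1\lesssim\norm\Delta_F\norm{U-U'}_F .
\]
Extend $f_0|_{\mathcal U}$ to a function $f_1$ on $U(d)$ with the same Lipschitz constant. By Fact~\ref{fact:haar}, $|f_1-\E f_1|\lesssim\sqrt{u\nu}$ except with probability $e^{-u}/3$. It remains to compare the means. For large enough constants, with positive probability we have $U\in\mathcal U$ and each of
\[
|f_1-\E f_1|,\qquad|f-\E f|,\qquad|f-f_1|=|\ip{A'_U,\Phi_U(\Delta)}|
\]
is $O(\sqrt\nu)$. Here the middle bound is Chebyshev's inequality. Hence $|\E f_1-\E f|\lesssim\sqrt\nu$, as needed.
\end{proof}

\section{Recentering from Compressed Copies}

We now construct the estimate $\wt\rho$ that Lemma~\ref{lem:batch} requires.

\begin{theorem}\label{thm:pilot}
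For every $b\le k^2$, there is a nonadaptive $(k,b)$-protocol that uses $4b$ copies and returns a Hermitian $\wt\rho$ of trace one such that $\norm{\wt\rho-\rho}_F^2\lesssim d/b$ with probability at least $0.95$.
\end{theorem}

Let $C_2$ be a large absolute constant. If $b<C_2d$, we can return $I/d$. Otherwise set $r=\lfloor b/(C_2d)\rfloor$. Then
\begin{equation}\label{eq:r}
rs\le k/C_2,\qquad rs^2\le d/C_2,\qquad k/b\le1/(rs),\qquad1/r\lesssim d/b .
\end{equation}
For a rank-$r$ projector $P$ and a unitary $U_i$, write $\Phi_i=\Phi_{U_i}$. Let $Q_i$ project onto the support of $\Phi_i(P)$, and let $\Pi_i=\Phi_i^*(Q_i)$. This is a projector of rank at most $rs^2$. We will use the inequality
\begin{equation}\label{eq:dominate}
X\preceq s\,\Phi_i^*(\Phi_i(X))\qquad\text{for all }X\succeq0 .
\end{equation}
It holds because $\Phi_i^*\Phi_i(X)/s$ is the average of $s^2$ conjugates of $X$, by the Weyl operators of the discarded factor, and one of these is $X$ itself. In particular, $P\preceq\Pi_i$.

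\begin{claim}\label{claim:geometry}
Fix $P$, and let $U_1,U_2$ be independent and Haar random. With probability at least $0.999$, both of the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\frac1{2s}\norm Y_F^2\le\norm{\Phi_i(Y)}_F^2\le\frac2s\norm Y_F^2$ for $i=1,2$ and all $Y\in\C^{d\times d}$ with $Y=YP$.
\item $(I-\Pi_1)+(I-\Pi_2)\succeq\frac12(I-P)$.
\end{enumerate}
\end{claim}
\begin{proof}
(a) Let $e_1,\dots,e_r$ be an orthonormal basis of the range of $P$. Reshape each $U_ie_a$ into a $k\times s$ matrix, and place these side by side to form $M\in\C^{k\times rs}$. Form $M_Y$ from the vectors $U_iYe_a$ in the same way. Then $\Phi_i(Y)=M_YM^\dagger$ and $\norm{M_Y}_F=\norm Y_F$.

The matrix with columns $U_ie_a$ is distributed as $G(G^\dagger G)^{-1/2}$, for a Gaussian $G\in\C^{d\times r}$. So $M$ is distributed as $G'((G^\dagger G)^{-1/2}\otimes I_s)$, where $G'\in\C^{k\times rs}$ is the reshaping of $G$. Apply Fact~\ref{fact:rmt} to $G$ and $G'$. All singular values of $\sqrt sM$ then lie in $[9/11,11/9]$, which gives (a).

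(b) Let $W$ be a unitary that acts as the identity on the range of $P$. Replacing $U_i$ by $U_iW$ leaves $Q_i$ unchanged and conjugates $\Pi_i$ by $W$. So, given their ranks, $P_i=\Pi_i-P$ for $i=1,2$ are independent uniformly random projectors in a space of dimension $d-r\ge d/2$. Thus $\norm{P_1P_2}$ is the norm of a corner, of size at most $rs^2\times rs^2$, of a Haar unitary on that space. By Facts~\ref{fact:haar} and~\ref{fact:net}, it is $O(\sqrt{rs^2/d})\le1/2$ with probability at least $1-10^{-4}$. Then $\norm{P_1+P_2}\le1+\norm{P_1P_2}\le3/2$, which gives (b).
\end{proof}

Let $\mathcal T_P$ be the space of Hermitian $X$ with $(I-P)X(I-P)=0$. This is the usual tangent space in low-rank recovery~\cite{Gro11}.

\begin{claim}\label{claim:inject}
If (a) and (b) hold, then $\norm X_F^2\lesssim s\sum_{i=1}^2\norm{\Phi_i(X)}_F^2$ for all $X\in\mathcal T_P$.
\end{claim}
\begin{proof}
Since $P\preceq\Pi_i$, the matrix $Y_i=(I-\Pi_i)X$ satisfies $Y_i=Y_iP$. Also $\Phi_i(Y_i)=(I-Q_i)\Phi_i(X)$. So (a) gives $\norm{Y_i}_F^2\le2s\norm{\Phi_i(X)}_F^2$. By (b), the matrix $Y=(I-P)X$ satisfies $\norm Y_F^2\le4s\sum_i\norm{\Phi_i(X)}_F^2$. Finally, $X=PXP+Y+Y^\dagger$ and $Y=YP$. Both halves of (a) now give
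\[
\norm{PXP}_F\le\sqrt{2s}\bigl(\norm{\Phi_1(X)}_F+2\norm{\Phi_1(Y)}_F\bigr)\le\sqrt{2s}\,\norm{\Phi_1(X)}_F+4\norm Y_F .\qedhere
\]
\end{proof}

\begin{claim}\label{claim:spectral}
There is $\eta=O(k/b)$ such that, for every $k$-dimensional state $\sigma$, the Gaussian estimator satisfies $\frac12(\sigma-\eta I)\preceq\wh\sigma\preceq\frac12(3\sigma+\eta I)$ with probability at least $0.999$.
\end{claim}
\begin{proof}
Let $\eta=Kk/b$ for a large constant $K$, and let $D=\sigma+\eta I$. For a unit vector $y$, put $w=D^{-1/2}y$, so that $|w|^2\le1/\eta$ and $w^\dagger\sigma w\le1$. The matrix $A=z\eta ww^\dagger$ has $\norm A_F\le|z|$ and $\tr(\sigma A^2)\le z^2\eta$. Since $\ell\le k$, the bound~\eqref{eq:mgf} gives
\[
\E\exp\bigl(zKk\,w^\dagger(\wh\sigma-\sigma)w\bigr)\le\exp(3z^2Kk)\qquad\text{for }|z|\le1/2 .
\]
Taking $z=\pm1/24$ shows that $|w^\dagger(\wh\sigma-\sigma)w|\le1/4$, except with probability $2e^{-Kk/192}$. A union bound over $y$ in a $1/4$-net gives $\norm{D^{-1/2}(\wh\sigma-\sigma)D^{-1/2}}\le1/2$, which is the claim.
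\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pilot}]
Draw independent Haar unitaries $U_1,\dots,U_4$, and let $\sigma_i=\Phi_i(\rho)$. Using $b$ copies for each, obtain Gaussian estimates $\wh\sigma_1,\wh\sigma_2$ and Keyl estimates $\check\sigma_3,\check\sigma_4$. The rest is classical post-processing.

\medskip\noindent\textbf{Finding a subspace.}
Assume Claim~\ref{claim:spectral} holds for $i=1,2$. Call a rank-$r$ projector $P$ \emph{admissible} if it satisfies condition (b) of Claim~\ref{claim:geometry} for $U_1,U_2$, and
\[
(I-Q_i)\wh\sigma_i(I-Q_i)\preceq\frac{C_3}{rs}I\qquad(i=1,2),
\]
where $C_3$ is a large constant. These conditions involve only observed data.

We first show that an admissible projector exists with high probability. Let $P$ project onto the top $r$ eigenvectors of $\rho$, and let $X=(I-P)\rho(I-P)$, so that $\norm X\le1/r$. For a unit vector $y\in\C^k$, the function
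\[
U\mapsto(y^\dagger\Phi_U(X)y)^{1/2}=\norm{(y^\dagger\otimes I)UX^{1/2}}_F
\]
has mean at most $k^{-1/2}$ and is $r^{-1/2}$-Lipschitz. By Facts~\ref{fact:haar} and~\ref{fact:net}, with probability at least $0.999$ we have $\norm{\Phi_i(X)}\lesssim1/k+k/(rd)\lesssim1/(rs)$ for $i=1,2$. Now $(I-Q_i)\sigma_i(I-Q_i)=(I-Q_i)\Phi_i(X)(I-Q_i)$. So by Claim~\ref{claim:spectral} and~\eqref{eq:r}, this $P$ is admissible whenever condition (b) holds for it, which has probability at least $0.999$.

Let $\wh P$ be any admissible projector (or an arbitrary one if none exists), and define $Q_i,\Pi_i$ from it. By Claim~\ref{claim:spectral}, $\norm{(I-Q_i)\sigma_i(I-Q_i)}\lesssim1/(rs)$. By~\eqref{eq:dominate},
\[
(I-\Pi_i)\rho(I-\Pi_i)\preceq s\,\Phi_i^*\bigl((I-Q_i)\sigma_i(I-Q_i)\bigr)\preceq O(1/r)\,I .
\]
Equivalently, $\norm{\rho^{1/2}(I-\Pi_i)\rho^{1/2}}\lesssim1/r$. Condition (b) then gives $\norm{\rho^{1/2}(I-\wh P)\rho^{1/2}}\lesssim1/r$. So $\rho'=(I-\wh P)\rho(I-\wh P)$ satisfies $\norm{\rho'}_F^2\le\norm{\rho'}\lesssim1/r$.

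\medskip\noindent\textbf{Least squares.}
Condition on the first two batches, which fixes $\wh P$ and $\rho'$. The matrix $X_0=\rho-\rho'$ lies in $\mathcal T_{\wh P}$. Let $\wh X\in\mathcal T_{\wh P}$ minimize $\mathcal R(X)=\sum_{i=3}^4\norm{\Phi_i(X)-\check\sigma_i}_F^2$. By Fact~\ref{fact:keyl},~\eqref{eq:alpha}, and~\eqref{eq:r},
\[
\E\mathcal R(X_0)\lesssim\frac kb+\frac1k+\frac{\norm{\rho'}_F^2}s\lesssim\frac1{rs}.
\]
So $\mathcal R(X_0)\lesssim1/(rs)$ with probability at least $0.99$. With probability at least $0.999$, Claim~\ref{claim:geometry} holds for $\wh P$ and the fresh pair $U_3,U_4$. Claim~\ref{claim:inject} and the minimality of $\wh X$ then give
\[
\norm{\wh X-X_0}_F^2\lesssim s\sum_{i=3}^4\norm{\Phi_i(\wh X-X_0)}_F^2\le4s\,\mathcal R(X_0)\lesssim1/r .
\]
Thus $\norm{\wh X-\rho}_F^2\lesssim1/r\lesssim d/b$. Return $\wt\rho=\wh X+(1-\tr\wh X)I/d$, which is at least as close to $\rho$. The failure probabilities sum to less than $0.05$.
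\end{proof}

We can now state the full protocol. Put $\Gamma=d^2L/(k\eps^2)$.

\begin{algorithm}[H]
\caption{Shadows from compressed copies}\label{alg:main}
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Set $b=\min\{t,k^2,\lceil\Gamma^{2/3}\rceil\}$.
\item Use four batches of $b$ copies to obtain $\wt\rho$ as in Theorem~\ref{thm:pilot}.
\item For each of $B$ further batches, draw a Haar random $U$, apply $\Phi_U$ to each of $b$ copies, and run the Gaussian estimator. Store $(U,\wh\sigma)$.
\item Given an observable $O$, compute~\eqref{eq:Z} for its traceless part in every batch. Output a median of group means of these values, plus $\tr(O)/d$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
We first reduce to the case $\log(2m)\lesssim L$. If $\log(2m)>d^2$, estimate instead a $1/2$-net, in operator norm, of the set of all observables. It has size at most $5^{d^2}$. If these estimates have error at most $\eps/4$, then any state that agrees with them to within $\eps/4$ is within $\eps$ of $\rho$ in trace norm. Such a state answers every query. Next, embedding $\rho$ in dimension $k\lceil d/k\rceil\le2d$ lets us assume that $k$ divides $d$.

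Run Algorithm~\ref{alg:main}, and condition on an accurate $\wt\rho$. The remaining batches are then independent. Let $v$ and $C_1$ be as in Lemma~\ref{lem:batch}, and let $u=\eps^2/(C_1^2v)\le1/v$. We choose $B$ and the groups as follows.

If $u<8$, then $v\gtrsim\eps^2$. Use $O(\log(2m))$ groups of $O(v/\eps^2)$ batches each. By Lemma~\ref{lem:batch}(a) and the usual analysis of the median of means, all $m$ estimates are accurate with probability at least $0.95$.

If $u\ge8$, use $B=\lceil8\log(100m)/u\rceil$ groups of size one. By Markov's inequality, with probability at least $0.96$ the event $\mathcal G$ fails in fewer than $B/4$ batches. This statement does not depend on the observable. For a fixed observable, Lemma~\ref{lem:batch}(b) bounds the probability that at least $B/4$ batches satisfy $\mathcal G$ and have error above $\eps$ by
\[
2^Be^{-uB/4}\le e^{-uB/8}\le\frac1{100m}.
\]
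So all $m$ medians are accurate with probability at least $0.95$.

In both cases the protocol succeeds with probability at least $0.9$, and $B\lesssim1+vL/\eps^2=1+\Gamma/b^{3/2}$. Since $\Gamma\ge1$, the number of copies is
\[
(B+4)b\lesssim b+\frac\Gamma{\sqrt b}\lesssim\frac\Gamma k+\Gamma^{2/3}+\frac\Gamma{\sqrt t}.\qedhere
\]
\end{proof}

\section{Limits of Linear Reductions}

\begin{claim}\label{claim:anti}
Let $D\in\C^{q\times q}$ be Hermitian, and let $y$ be a uniformly random unit vector in $\C^q$. If $\Pr[|y^\dagger Dy|\le\eps]\ge1/6$, then $|\tr D|\lesssim\eps q$ and $\norm D_F\lesssim\eps q$.
\end{claim}
\begin{proof}
In the eigenbasis of $D$, the variable $\xi=y^\dagger Dy$ is a linear function of a uniform point of the simplex. So it is constant or has a log-concave density. A log-concave density on $\R$ is at most the reciprocal of its standard deviation~\cite[Lemma 5.5]{LV07}. Hence $\xi$ has standard deviation at most $12\eps$, and Chebyshev's inequality then gives $|\E\xi|\lesssim\eps$. The claim follows from the identity $\E\xi^2=((\tr D)^2+\norm D_F^2)/(q(q+1))$.
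\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
By restricting to a subspace, assume $d$ is even. Let $O=2P-I$, where $P$ is a uniformly random projector of rank $d/2$, independent of the seed. Let $\mathcal S$ be the image of the Hermitian matrices under $\Phi^*$. It has dimension at most $k^2$ and contains $A=\Phi^*(O')$. Let $O_{\mathcal S}$ be the orthogonal projection of $O$ onto $\mathcal S$. The matrix $O$ is isotropic among traceless Hermitian matrices and is independent of $\mathcal S$, so $\E\norm{O_{\mathcal S}}_F^2\le k^2d/(d^2-1)$. Thus $\norm{O_{\mathcal S}}_F^2\le20k^2/d$ with probability at least $0.9$.

On the state $yy^\dagger$, the error of the reduction is $y^\dagger Dy$, where $D=A-O$. Given the seed and $O$, let $a_1$ be the probability that $|y^\dagger Dy|\le\eps$ for a uniform unit vector $y\in\C^d$. Let $a_2$ be the same probability for a uniform unit vector in the range of $P$. By assumption $\E a_1,\E a_2\ge2/3$. So $\E\min\{a_1,a_2\}\ge1/3$, and $\min\{a_1,a_2\}\ge1/6$ with probability at least $1/5$.

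Fix a seed and an $O$ for which both events hold. Apply Claim~\ref{claim:anti} to $D$ and to its compression to the range of $P$. This shows that $\norm D_F$, $|\tr D|$, and $|\tr(PD)|$ are all $O(\eps d)$. For small enough $\eps_0$, therefore,
\[
\frac d2\le d+2\tr(PD)-\tr D=\ip{A,O}=\ip{A,O_{\mathcal S}}\lesssim(\sqrt d+\eps d)\,\frac k{\sqrt d}.
\]
Hence $k\gtrsim d/(1+\eps\sqrt d)\gtrsim\min\{d,\sqrt d/\eps\}$.
\end{proof}

\end{document}
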